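\documentclass[11pt]{article}
\usepackage{mathpazo,amsmath,amssymb,amsthm}
\usepackage[margin=0.95in]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\BN}{Bo\c{t}--Nguyen}
\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\gra}{\operatorname{gra}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{\textsf{\BN\ Acceleration without Fixed Points,\\
the Minimal Displacement Vector,\\ and the Beta-Binomial Variance}}
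\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bauschke and Gao recently connected the \BN\ acceleration of a linear
nonexpansive operator with the beta-binomial distribution. We show that the
variance of this distribution controls the method for every nonexpansive
operator $T$ on a Hilbert space, linear or not, and with or without fixed
points. If the parameter satisfies $\alpha\geq3$ and the first step is
$x_1=(x_0+Tx_0)/2$, then the method minimizes the generally nonconvex function
$\|x-Tx\|^2$ at the rate $O(1/n^2)$ against every comparison point. For every
$n$, the best constant in this estimate is $1/(\sigma_n^2+\tfrac14)$, where
$\sigma_n^2$ is the beta-binomial variance. If the minimal displacement vector
is attained, then the residuals converge to it at the rate $o(1/n)$, for every
$\alpha>2$ and arbitrary starting points. For Halpern's iteration, which is the
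case $\alpha=2$, even the rate $O(1/n)$ can fail.
\end{abstract}

\section{Introduction}

Our setting is the following:
\begin{equation}
\boxed{\text{$X$ is a real Hilbert space, and $T\colon X\to X$ is nonexpansive.}}
\end{equation}
Given $x_0,x_1\in X$ and a parameter $\alpha$, the acceleration of Bo\c{t} and
Nguyen \cite{BN}, with unit step size, is
\begin{equation}\label{e:BN}
(\forall n\geq1)\quad
x_{n+1}:=\Big(1-\frac{\alpha}{2(n+\alpha)}\Big)x_n
+\frac{\alpha}{2(n+\alpha)}Tx_n+\frac{n}{n+\alpha}(Tx_n-Tx_{n-1}).
\end{equation}

\begin{fact}[\BN]\label{f:BN}
{\rm\cite[Theorems~3.4 and 3.5]{BN}}
If $\alpha>2$ and $\Fix T\neq\varnothing$, then $(x_n)_{n\in\NN}$ has a weak
limit in $\Fix T$, and both $\|x_n-Tx_n\|$ and $\|x_{n+1}-x_n\|$ are $o(1/n)$.
\end{fact}

For linear $T$, Bauschke and Gao \cite{BG} recognized \eqref{e:BN} as a
weighted mean ergodic iteration. They also showed that the generating
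polynomials of the symmetric beta-binomial distribution with shape parameter
$\alpha/2$ obey the same recursion. The weights are exactly beta-binomial if
one uses the \emph{midpoint start}
\begin{equation}\label{e:start}
x_1=\tfrac12(x_0+Tx_0),
\end{equation}
and their variance is then
\begin{equation}\label{e:var}
\boxed{\sigma_n^2=\frac{n(n+\alpha)}{4(\alpha+1)}.}
\end{equation}

Does this distribution say anything when $T$ is \textbf{nonlinear}? And what
does the method do when $T$ has \textbf{no fixed point}, as happens when a
splitting algorithm is applied to an infeasible problem? In the latter case,
the natural task is to minimize the displacement $\|x-Tx\|$, and the natural
target for the residual is the \emph{minimal displacement vector} $v$, the
element of least norm in $\overline{\ran}(\Id-T)$. The best residual estimate
that we know of in this setting is due to Park and Ryu \cite{PR23}: if $v$ is
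attained, then Halpern's iteration satisfies
$\|x_n-Tx_n-v\|=O(\sqrt{\ln n}/n)$.

One inequality answers both questions. It is the first of our three
\textbf{main results}.
\begin{itemize}
\item[\bf R1] If $\alpha\geq3$ and \eqref{e:start} holds, then
\begin{equation}\label{e:main}
(\forall n\in\NN)(\forall p\in X)\quad
\|x_n-Tx_n\|^2\leq\|p-Tp\|^2+
\frac{\|x_0-\frac12(p+Tp)\|^2}{\sigma_n^2+\frac14}.
\end{equation}
For every $n$, \emph{the constant is best possible}, already for rotations of
the plane (Theorem~\ref{t:main}).
\item[\bf R2] If $\alpha>2$ and $v$ is attained, then
$\|x_n-Tx_n\|^2-\|v\|^2=o(1/n^2)$ and $\|x_n-Tx_n-v\|=o(1/n)$, for arbitrary
$x_0$ and $x_1$ (Theorem~\ref{t:little}).
\item[\bf R3] For Halpern's iteration ($\alpha=2$), the factor $\sqrt{\ln n}$
\emph{cannot be removed}, even for a single operator on $\RR^3$
(Theorem~\ref{t:halpern}).
\end{itemize}

Inequality \eqref{e:main} has the shape of Nesterov's estimate for smooth
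convex minimization, although $x\mapsto\|x-Tx\|^2$ is in general neither smooth
nor convex. It requires no solution to exist, and $\|p-Tp\|^2$ appears with
coefficient one. By \textbf{R3}, Halpern's iteration satisfies no such
inequality with a constant of order $1/n^2$, even though it is minimax optimal
when fixed points exist.

Section~\ref{s:env} introduces an envelope of the squared displacement and an
energy inequality for \eqref{e:BN}. In Section~\ref{s:scalar}, we split the
variance \eqref{e:var} into pieces and build from them the coefficients of a
Lyapunov function. We prove \textbf{R1} in Section~\ref{s:main}.
Section~\ref{s:little} contains \textbf{R2} and an application to two disjoint
convex sets, and Section~\ref{s:halpern} contains \textbf{R3}.
Section~\ref{s:beyond} describes what remains open. For unexplained notation,
see \cite{BC}.

\section{Monotone Operators and the Displacement Envelope}\label{s:env}

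\subsection*{Two Classical Facts}

\begin{fact}[Minty]\label{f:Minty}
{\rm\cite[Chapters~20, 21 and 23]{BC}}
The formula
\begin{equation}\label{e:A}
\gra A=\big\{\big(\tfrac12(p+Tp),\tfrac12(p-Tp)\big)\bigm| p\in X\big\}
\end{equation}
is a bijection between the nonexpansive operators $T$ on $X$ and the maximally
monotone operators $A$ on $X$. For such an $A$ and every $t>0$, the map
$(u,u^*)\mapsto u+tu^*$ is a bijection from $\gra A$ onto $X$, and
$u+tu^*\mapsto u-tu^*$ is nonexpansive. Every monotone subset of $X\times X$ is
contained in the graph of a maximally monotone operator.
\end{fact}

From now on, $A$ denotes the operator given by \eqref{e:A}.

\begin{fact}[Pazy]\label{f:Pazy}
{\rm\cite{Pazy}}
The set $\overline{\ran}(\Id-T)$ is convex. Hence it has a unique element $v$
of least norm, and for every $x\in X$,
\begin{equation}\label{e:Pazy}
\ip{v}{x-Tx-v}\geq0
\quad\text{and}\quad
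\|x-Tx-v\|^2\leq\|x-Tx\|^2-\|v\|^2.
\end{equation}
\end{fact}

We say that $v$ is \emph{attained} if $\Fix(v+T)=\{p\in X\mid p-Tp=v\}$ is
nonempty.

\subsection*{The Envelope}

For $S>0$ and $z\in X$, put
\begin{equation}
\boxed{\Phi_S(z):=\inf_{(u,u^*)\in\gra A}
\Big(\|u^*\|^2+\frac{\|z-u\|^2}{S}\Big).}
\end{equation}
The infimum over $p$ of the right side of \eqref{e:main} is
$4\Phi_{1+4\sigma_n^2}(x_0)$. The third rule below will let us move the
comparison point along with the iterates.

\begin{lemma}[rules for the envelope]\label{l:env}
Let $S>0$, $t>0$, $\ell\geq0$, $z,h\in X$, and $(u,u^*)\in\gra A$. Then:
\begin{enumerate}[\rm(i)]
\item $\Phi_{S+t}(z+h)\leq\Phi_S(z)+\|h\|^2/t$.
\item $\|u^*\|^2\leq\Phi_{t^2}(u+tu^*)$.
\item $\Phi_{S+\ell^2}(z)\leq\|u^*\|^2+\|z+\ell u^*-u\|^2/S$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i): This follows from the Cauchy--Schwarz inequality in the form
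\begin{equation}\label{e:CS}
\frac{\|\xi+h\|^2}{S+t}\leq\frac{\|\xi\|^2}{S}+\frac{\|h\|^2}{t}.
\end{equation}

(ii): For every $(y,y^*)\in\gra A$,
\[
t^2\|y^*\|^2+\|u+tu^*-y\|^2
=t^2\|u^*\|^2+\|u-y+ty^*\|^2+2t\ip{u-y}{u^*-y^*}\geq t^2\|u^*\|^2.
\]

(iii): Set $r:=\sqrt{S+\ell^2}>\ell$, $\xi:=u-z+ru^*$ and $\eta:=u-z-ru^*$.
Expanding the squares gives
\[
\|u^*\|^2+\frac{\|z+\ell u^*-u\|^2}{S}
=\frac1{2r}\Big(\frac{\|\xi\|^2}{r+\ell}+\frac{\|\eta\|^2}{r-\ell}\Big).
\]
By Fact~\ref{f:Minty}, there is $(y,y^*)\in\gra A$ such that
$\tilde\xi:=y-z+ry^*$ equals $r\xi/(r+\ell)$, and $\tilde\eta:=y-z-ry^*$
satisfies $\|\tilde\eta-\eta\|\leq\ell\|\xi\|/(r+\ell)$. By \eqref{e:CS},
\[
\frac{\|\tilde\eta\|^2}{r}\leq
\frac{\|\eta\|^2}{r-\ell}+\frac{\ell\|\xi\|^2}{(r+\ell)^2}.
\]
Therefore
\[
\Phi_{r^2}(z)\leq\|y^*\|^2+\frac{\|z-y\|^2}{r^2}
=\frac{\|\tilde\xi\|^2+\|\tilde\eta\|^2}{2r^2}
\leq\frac1{2r}\Big(\frac{\|\xi\|^2}{r+\ell}+\frac{\|\eta\|^2}{r-\ell}\Big).
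\qedhere
\]
\end{proof}

\subsection*{An Energy Inequality}

For a sequence generated by \eqref{e:BN}, we write
\begin{equation}\label{e:ygh}
\boxed{\theta_k:=\frac{k}{k+\alpha},\quad
y_k:=\frac{x_k+Tx_k}{2},\quad g_k:=\frac{x_k-Tx_k}{2},\quad
h_k:=y_k-Tx_{k-1},}
\end{equation}
with the convention $h_0:=0$. Thus $(y_k,g_k)\in\gra A$ and $x_k=y_k+g_k$.
The \emph{energy} is $E_k:=\|g_k\|^2+\|h_k\|^2$.

\begin{lemma}[energy inequality]\label{l:energy}
For every $k\geq1$, and also for $k=0$ if \eqref{e:start} holds, we have
\begin{gather}
x_{k+1}=y_k+\theta_kh_k,\qquad g_{k+1}+h_{k+1}=g_k+\theta_kh_k,\label{e:dyn}\\
\ip{g_{k+1}}{h_{k+1}}\geq\theta_k\ip{g_k}{h_k},\qquad
E_{k+1}\leq\|g_k\|^2+\theta_k^2\|h_k\|^2.\label{e:energy}
\end{gather}
\end{lemma}
\begin{proof}
The update \eqref{e:BN} reads $x_{k+1}=(1+\theta_k)y_k-\theta_kTx_{k-1}$, and
$g_{k+1}+h_{k+1}=x_{k+1}-Tx_k$. This gives \eqref{e:dyn}. Consequently,
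\[
\ip{g_{k+1}}{h_{k+1}}-\theta_k\ip{g_k}{h_k}
=\ip{\theta_kh_k-g_{k+1}}{g_{k+1}-g_k}
=\ip{y_{k+1}-y_k}{g_{k+1}-g_k}\geq0.
\]
Taking squared norms in the second identity of \eqref{e:dyn} now yields the
bound for $E_{k+1}$.
\end{proof}

\section{The Beta-Binomial Variance}\label{s:scalar}

\subsection*{What Rotations Allow}

Let $\alpha>2$, and let
\[
q_n(t):=\sum_{k=0}^n\binom nk
\frac{\mathrm B(k+\alpha/2,\,n-k+\alpha/2)}{\mathrm B(\alpha/2,\alpha/2)}\,t^k
\]
be the generating polynomial of the symmetric beta-binomial distribution, whose
variance is \eqref{e:var} (see \cite[Chapter~6]{JKK}). It is shown in
\cite[Section~3]{BG} that
$(n+\alpha)q_{n+1}(t)=(n+\alpha/2)(1+t)q_n(t)-ntq_{n-1}(t)$. Hence
$x_n=q_n(T)x_0$ whenever $T$ is linear and \eqref{e:start} holds.

\begin{proposition}[the variance is an upper limit]\label{p:rot}
Let $\alpha>2$, $n\in\NN$ and $S>0$, and assume \eqref{e:start}. If
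$\|g_n\|^2\leq\Phi_S(x_0)$ for every rotation $T$ of the plane and every $x_0$,
then $S\leq1+4\sigma_n^2$.
\end{proposition}
\begin{proof}
Identify the plane with $\mathbb C$, let $x_0=1$, and let $T$ be multiplication
by $e^{2it}$, where $0<t<\pi/2$. Then $A$ is multiplication by $-i\tan t$, and
\[
\|g_n\|^2=|q_n(e^{2it})|^2\sin^2t,\qquad
\Phi_S(1)=\frac{\tan^2t}{1+S\tan^2t}.
\]
The hypothesis becomes $|q_n(e^{2it})|^2\big(1+(S-1)\sin^2t\big)\leq1$. Since
$|q_n(e^{2it})|^2=1-4\sigma_n^2t^2+O(t^4)$, the claim follows as
$t\downarrow0$.
\end{proof}

\subsection*{Splitting the Variance}

The rest of this section concerns real numbers only. We fix
\begin{equation}\label{e:fix}
\boxed{\alpha\geq3,\qquad \varepsilon:=\frac1{\alpha+1}\leq\frac14,\qquad
\text{and an integer $N\geq1$.}}
\end{equation}
We write $\Delta$ for the forward difference. Define $d_0,\dots,d_N$ forwards
and $m_N,\dots,m_0$ backwards by
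\begin{equation}\label{e:dm}
d_0:=0,\quad d_{k+1}:=\theta_kd_k+1,\qquad
m_N:=0,\quad m_k:=\theta_k(m_{k+1}+1),
\end{equation}
and set
\[
c_k:=m_k+d_k,\qquad C_k:=\sum_{j=k+1}^Nc_j,\qquad
\omega_k:=\prod_{j=k}^{N-1}\frac{j+1}{j+\alpha}.
\]

\begin{lemma}\label{l:dm}
The following hold.
\begin{enumerate}[\rm(i)]
\item $d_k=1+\varepsilon(k-1)$ and $\theta_kd_k=\varepsilon k$ for
$1\leq k\leq N$.
\item $m_k=k(1-\omega_k)/(\alpha-1)$. For $k<N$, we have
$\Delta m_k=(1-\alpha\omega_k)/(\alpha-1)$, and this equals $\alpha m_k/k-1$ if
$k\geq1$.
\item $2\sum_{j=1}^k(1+m_j)=2k+\varepsilon k(k-1)+2m_kd_k$ for $k\leq N$, and
$C_0=4\sigma_N^2$.
\item The sequences $(m_k)$, $(d_k)$ and $(c_k)$ are concave.
\item If $\zeta\geq0$ and $k<N$, then
$(-\Delta m_k-\zeta\Delta c_k)C_k\leq c_{k+1}(m_k+\zeta c_k)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i)\&(ii): Substitute into \eqref{e:dm}, using
$(k+1)\omega_{k+1}=(k+\alpha)\omega_k$.

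(iii): By \eqref{e:dm}, $m_jd_j-m_{j-1}d_{j-1}=1+m_j-d_j$. Summing and using
(i) gives the first formula. For $k=N$, it also gives
$C_0=2\sum_{j=1}^Nd_j-N=N+\varepsilon N(N-1)=4\sigma_N^2$.

(iv): The sequence $(\omega_k)$ increases, while $\Delta d_0=1$ and
$\Delta d_k=\varepsilon$ for $k\geq1$.

(v): Put
\[
\Gamma_j:=-\Delta m_j-\zeta\Delta c_j
=(1+\zeta)\frac{\alpha\omega_j-1}{\alpha-1}-\zeta\Delta d_j.
\]
We may assume that $\Gamma_k>0$. Because $\omega_j/(j+1)$ is nondecreasing and
$\Delta d_j$ is positive and nonincreasing, $\Gamma_j/(j+1)$ is nondecreasing.
Because $(c_j)$ is concave and $c_0=0$, the positive sequence $c_{j+1}/(j+1)$
is nonincreasing. Hence $\Gamma_kc_{j+1}\leq c_{k+1}\Gamma_j$ for
$k\leq j<N$. Summing over $j$ gives
$\Gamma_kC_k\leq c_{k+1}\big(m_k+\zeta(c_k-c_N)\big)$.
\end{proof}

\subsection*{The Coefficients of the Lyapunov Function}

Starting from $\zeta_0:=0$, define $\zeta_1,\dots,\zeta_N$ by
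\begin{equation}\label{e:zeta}
\boxed{(\zeta_{k+1}-\zeta_k)C_k=(a_k+1)\ell_k,\quad\text{where}\quad
a_k:=m_k+c_k\zeta_k,\quad \ell_k:=a_k+1-a_{k+1}.}
\end{equation}
This is a linear equation for $\zeta_{k+1}$ with coefficient
$C_k+(a_k+1)c_{k+1}$, which is positive as long as $\zeta_k\geq0$. We also set
$\pi_k:=\zeta_k/(1+\zeta_k)$, so that
\begin{equation}\label{e:amd}
(1+\zeta_k)c_k=a_k+d_k\quad\text{and}\quad m_k=(1-\pi_k)a_k-\pi_kd_k.
\end{equation}
The next proposition is where the assumption $\alpha\geq3$ is used.

\begin{proposition}[sign conditions]\label{p:signs}
The recursion \eqref{e:zeta} is well defined. For $0\leq k<N$, we have
\[
0<\ell_k\leq1\qquad\text{and}\qquad
\theta_k\pi_{k+1}\leq\pi_k<\pi_{k+1}<1.
\]
\end{proposition}
\begin{proof}
\textbf{Step 1:} $0<\ell_k\leq1$ and $\zeta_k<\zeta_{k+1}$.

Put $R_k:=1-\Delta m_k-\zeta_k\Delta c_k$. The definition of $\ell_k$ gives
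\begin{equation}\label{e:ell}
\ell_k=R_k-c_{k+1}\Delta\zeta_k
=1-\Delta m_k-\zeta_{k+1}\Delta c_k-c_k\Delta\zeta_k,
\end{equation}
and so, by \eqref{e:zeta},
\begin{equation}\label{e:ellR}
\ell_k=\frac{R_kC_k}{C_k+(a_k+1)c_{k+1}}.
\end{equation}
We have $R_0=1-m_1>0$. Suppose that $\zeta_k\geq0$ and $R_k>0$. Then
$\ell_k>0$ and $\Delta\zeta_k>0$. If $k+1<N$, then concavity and
\eqref{e:ell} yield $R_{k+1}\geq\ell_k+c_k\Delta\zeta_k>0$, which closes the
induction. Finally, Lemma~\ref{l:dm}(v) says that
$(R_k-1)C_k\leq c_{k+1}a_k$. Thus $\ell_k\leq1$ by \eqref{e:ellR}.

It remains to prove $\theta_k\pi_{k+1}\leq\pi_k$, which is trivial for $k=0$.
Fix $1\leq k<N$. We drop the index $k$, mark the index $k+1$ by a prime, and
write $G_j:=\zeta_jC_j$.

\textbf{Step 2:} A lower bound for $G$.

By \eqref{e:zeta}, $\Delta G_j=(a_j+1)\ell_j-(a_{j+1}-m_{j+1})$. Equivalently,
\[
\Delta\big(2G_j+a_j^2+4a_j\big)=(\Delta a_j)^2+2(1+m_{j+1}).
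\]
Sum over $j<k$. Since $a_0=G_0=0$ and $\sum_{j<k}(\Delta a_j)^2\geq a^2/k$,
Lemma~\ref{l:dm}(iii) gives
\begin{equation}\label{e:G}
2G\geq2k+\varepsilon k(k-1)-\big(1-\tfrac1k\big)a^2-4a+2md.
\end{equation}

\textbf{Step 3:} $a\geq\varepsilon k$.

Suppose not. Then $m\leq a<\varepsilon k$. By Lemma~\ref{l:dm}(ii),
\[
\Delta c=\frac{\alpha m}{k}-1+\varepsilon<0
\quad\text{and}\quad
-\Delta m\geq\frac{\varepsilon k-m}{\varepsilon k}>0.
\]
Lemma~\ref{l:dm}(v), with parameter $0$, gives
$C\leq cm\varepsilon k/(\varepsilon k-m)$. Hence
$G=(a-m)C/c\leq m\varepsilon k\leq md$, and \eqref{e:G} implies
$a^2+4a\geq2k+\varepsilon k(k-1)$. This is impossible, because
\[
a^2+4a<\varepsilon k^2+k\leq2k+\varepsilon k(k-1).
\]

\textbf{Step 4:} A reformulation.

The inequality $\theta\pi'\leq\pi$ is equivalent to
$\Delta\zeta\leq(1-\theta)\zeta'(1+\zeta)$, that is, to $\Lambda\geq0$, where
\[
\Lambda:=\Big(\zeta'(1+\zeta)-\frac{\Delta\zeta}{1-\theta}\Big)
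\Big(\frac{C}{a+1}+c\Big).
\]
From \eqref{e:dm} we get $\Delta m=(1-\theta)(m'+1)-1$ and
$\Delta c=(1-\theta)(m'+1-d)$. Therefore \eqref{e:zeta}, \eqref{e:amd} and
\eqref{e:ell} give
\begin{align*}
\frac{\Delta\zeta}{1-\theta}\Big(\frac{C}{a+1}+c\Big)
&=\frac{\ell+c\Delta\zeta}{1-\theta}
=2+\frac{2k}{\alpha}-(m'+1)(1+\zeta')+d\zeta',\\
\zeta'(1+\zeta)\Big(\frac{C}{a+1}+c\Big)
&=(1+\zeta)\Big(\frac{G}{a+1}+\ell\Big)+\zeta'(a+d).
\end{align*}
Now $(m'+1)(1+\zeta')=a'+1-\varepsilon k\zeta'$ and $a'+\ell=a+1$.
Subtracting, we obtain
\begin{equation}\label{e:Lambda}
\Lambda=a-\frac{2k}{\alpha}+\zeta'(a-\varepsilon k)+\zeta\ell
+\frac{(1+\zeta)G}{a+1}.
\end{equation}

\textbf{Step 5:} $\Lambda\geq0$.

By Step~3, we may assume that $a<2k/\alpha$. Since $m\geq\theta$ and
$d\geq1$,
\begin{equation}\label{e:zetak}
\zeta=\frac{a-m}{m+d}\leq\frac{2k/\alpha-\theta}{1+\theta}\leq\frac k3.
\end{equation}
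The last inequality amounts to $6/\alpha\leq1+(k+3)/(k+\alpha)$, and both
terms on the right are at least $3/\alpha$.

In \eqref{e:Lambda}, drop $\zeta\ell$ and use $\zeta'\geq\zeta$,
$2k/\alpha\leq8\varepsilon k/3$, the bound \eqref{e:G}, and
$(1+\zeta)m=a-\zeta d$. The result is $2(a+1)\Lambda\geq Q_1+\zeta Q_2$, where
\begin{align*}
Q_1&:=\big(1+\tfrac1k\big)a^2-\tfrac23\varepsilon(5k+3)a
+2k+\varepsilon k\big(k-\tfrac{19}3\big),\\
Q_2&:=\big(1+\tfrac1k\big)a^2-2(1+\varepsilon k)a
+2k+\varepsilon k(k-3)-2\big(1+\varepsilon(k-1)\big)^2.
\end{align*}
Minimizing over $a\in\RR$ gives
\begin{align*}
Q_1&\geq2k+\varepsilon k\big(k-\tfrac{19}3\big)
-\frac{\varepsilon^2k(5k+3)^2}{9(k+1)},\\
Q_2&\geq2k+\varepsilon k(k-3)-2\big(1+\varepsilon(k-1)\big)^2
-\frac{k(1+\varepsilon k)^2}{k+1}.
\end{align*}
Both lower bounds are concave in $\varepsilon$, so it suffices to evaluate them
at $\varepsilon=0$ and $\varepsilon=\frac14$. The values of the first are
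\[
2k\quad\text{and}\quad\frac{k}{144}\Big(55+11k-\frac4{k+1}\Big),
\]
and both are at least $4k/9$. The values of the second are
\[
2k-2-\frac{k}{k+1}\quad\text{and}\quad
\frac1{16}\Big(k^2+k-27+\frac9{k+1}\Big),
\]
and both are at least $-4/3$. By \eqref{e:zetak},
$Q_1+\zeta Q_2\geq\frac{4k}9-\frac k3\cdot\frac43=0$.
\end{proof}

\section{\BN\ Acceleration and the Sharp Displacement Bound}\label{s:main}

In this section, $(x_n)_{n\in\NN}$ is generated by \eqref{e:BN} with
$\alpha\geq3$ and the midpoint start \eqref{e:start}. Given $N\geq1$ and the
numbers of Section~\ref{s:scalar}, define, for $0\leq k\leq N$,
\begin{equation}\label{e:Psi}
\boxed{\begin{gathered}
z_k:=y_k+(a_k+1)g_k+a_kh_k,\qquad
S_k:=(1+\zeta_k)C_k+(a_k+1)^2-a_kd_k,\\
\Psi_k:=\pi_kE_k+(1-\pi_k)\Phi_{S_k}(z_k).
\end{gathered}}
\end{equation}
Note that $z_0=x_0$, $\pi_0=0$ and $S_0=1+4\sigma_N^2$. As $k$ grows, $\Psi_k$
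shifts weight from the envelope to the energy of the iterates.

\begin{proposition}[descent]\label{p:descent}
The numbers $S_0,\dots,S_N$ are positive, and
$\Psi_0\geq\Psi_1\geq\dots\geq\Psi_N$.
\end{proposition}
\begin{proof}
Let $k<N$, and assume that $S_k>0$. Again we drop the index $k$ and use primes
for $k+1$. Abbreviate
\begin{gather*}
B:=a+1=\ell+a',\qquad Y:=(1+\zeta)C=S-B^2+ad,\qquad
\delta:=\pi'-\pi>0,\qquad\mu:=\pi-\theta^2\pi',\\
\eta:=\theta(a'+1),\qquad\gamma:=a-\eta,\qquad
W:=S-\ell B+\gamma d=Y+Ba'-\eta d.
\end{gather*}

\textbf{Step 1:} Three identities.

We claim that
\begin{equation}\label{e:three}
\delta Y=(1-\pi')B\ell,\qquad
\mu d=(1-\pi')\gamma+\delta a,\qquad
S'=W+\ell^2.
\end{equation}
The first is \eqref{e:zeta}, because $\delta=(1-\pi)(1-\pi')\Delta\zeta$. For
the second, $\theta d=d'-1$, \eqref{e:amd} and \eqref{e:dm} give
\[
\mu d-(1-\pi')\gamma-\delta a
=\pi d-(1-\pi)a+\theta\big((1-\pi')a'-\pi'd'+1\big)
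=-m+\theta(m'+1)=0.
\]
For the third, \eqref{e:zeta} and \eqref{e:amd} give
$(1+\zeta')C'=Y+B\ell-a'-d'$. Hence
\[
S'=Y+B\ell+a'^2-(a'+1)(d'-1)=Y+\ell^2+Ba'-\eta d=W+\ell^2.
\]

\textbf{Step 2:} We have $W>0$, and
\begin{equation}\label{e:two}
(\forall\xi,\chi\in X)\quad
\frac{1-\pi'}{W}\|\xi-\gamma\chi\|^2\leq\frac{1-\pi}{S}\|\xi\|^2+\mu\|\chi\|^2.
\end{equation}

By the first identity in \eqref{e:three},
\[
D:=(1-\pi)W-(1-\pi')S=\delta Ba'+d\big((1-\pi')\gamma-\delta\eta\big).
\]
If $k=0$, then $d=\gamma=\mu=0$ and $D\geq0$, which proves the claim. Now let
$k\geq1$. The second identity in \eqref{e:three} gives
\[
\mu D=\mu\delta Ba'
+\big((1-\pi')\gamma+\delta a\big)\big((1-\pi')\gamma-\delta\eta\big)
=(1-\pi)(1-\pi')\gamma^2+\delta(\mu Ba'-\delta a\eta).
\]
By Proposition~\ref{p:signs}, $\mu-\theta\delta=(1+\theta)(\pi-\theta\pi')\geq0$
and $Ba'-a(a'+1)=1-\ell\geq0$. Thus $\mu>0$ and $\mu Ba'\geq\delta a\eta$.
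It follows that
\[
\frac{W}{1-\pi'}\geq\frac{S}{1-\pi}+\frac{\gamma^2}{\mu}.
\]
So $W>0$, and \eqref{e:two} follows from \eqref{e:CS}. In both cases,
$S'=W+\ell^2>0$.

\textbf{Step 3:} Reduction to a quadratic form.

Let $(u,u^*)\in\gra A$, and set $w:=z-u$ and $\rho:=g-u^*$. By \eqref{e:dyn},
$z'=x'+a'(g'+h')=y+a'g+\eta h$. Hence
\[
z'+\ell u^*-u=w-\ell\rho-\gamma h.
\]
As $\ell\geq0$, Lemma~\ref{l:env}(iii) and \eqref{e:energy} give
\[
\Psi'\leq\pi'\big(\|g\|^2+\theta^2\|h\|^2\big)
+(1-\pi')\Big(\|u^*\|^2+\frac{\|w-\ell\rho-\gamma h\|^2}{W}\Big).
\]
Monotonicity says that $0\leq\ip{\rho}{y-u}=\ip{\rho}{w-Bg-ah}$, and so
\[
\|g\|^2-\|u^*\|^2=2\ip{\rho}{g}-\|\rho\|^2
\leq\frac2B\ip{\rho}{w-ah}-\|\rho\|^2.
\]
Combining the last two estimates, we get
\begin{equation}\label{e:red}
\Psi'\leq\pi E+(1-\pi)\Big(\|u^*\|^2+\frac{\|w\|^2}{S}\Big)+F(w,\rho,h),
\end{equation}
where
\[
F(w,\rho,h):=\frac{2\delta}{B}\ip{\rho}{w-ah}-\delta\|\rho\|^2-\mu\|h\|^2
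+\frac{1-\pi'}{W}\|w-\ell\rho-\gamma h\|^2-\frac{1-\pi}{S}\|w\|^2.
\]

\textbf{Step 4:} $F\leq0$.

Let $M$ be the symmetric $3\times3$ coefficient matrix of $F$. Since
$S-\ell B+\gamma d=W$, the identities \eqref{e:three} give
\[
M\begin{pmatrix}S\\B\\-d\end{pmatrix}
=\begin{pmatrix}\delta+(1-\pi')-(1-\pi)\\
\delta Y/B-(1-\pi')\ell\\
\mu d-\delta a-(1-\pi')\gamma\end{pmatrix}=0.
\]
Therefore $F(w,\rho,h)=F\big(w-\frac SB\rho,\,0,\,h+\frac dB\rho\big)$, and this
is nonpositive by \eqref{e:two}. Taking the infimum over $(u,u^*)$ in
\eqref{e:red} yields $\Psi'\leq\Psi$.
\end{proof}

We can now prove \textbf{R1}.

\begin{theorem}[sharp displacement bound]\label{t:main}
Let $T\colon X\to X$ be nonexpansive, let $\alpha\geq3$, and generate
$(x_n)_{n\in\NN}$ by \eqref{e:BN} with $x_1=\frac12(x_0+Tx_0)$. Then, for every
$n\in\NN$ and every $p\in X$,
\[
\|x_n-Tx_n\|^2\leq\|p-Tp\|^2
+\frac{4(\alpha+1)}{n^2+\alpha n+\alpha+1}\,
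\big\|x_0-\tfrac12(p+Tp)\big\|^2.
\]
The constant equals $1/(\sigma_n^2+\frac14)$. For every $n$ and every
$\alpha\geq3$, the inequality fails with any smaller constant, for some
rotation $T$ of the plane and some $x_0$ and $p$.
\end{theorem}
\begin{proof}
The inequality is equivalent to $\|g_n\|^2\leq\Phi_{1+4\sigma_n^2}(x_0)$. For
$n=0$, this is Lemma~\ref{l:env}(ii) with $t=1$.

Let $n=N\geq1$. Since $m_N=C_N=0$, we have $a_N=\zeta_Nd_N>0$ and
$S_N+a_Nd_N=(a_N+1)^2$. By Lemma~\ref{l:env}(ii) and (i),
\[
\|g_N\|^2\leq\Phi_{(a_N+1)^2}(z_N-a_Nh_N)
\leq\Phi_{S_N}(z_N)+\zeta_N\|h_N\|^2.
\]
Multiply by $1-\pi_N$ and add $\pi_N\|g_N\|^2$. With
Proposition~\ref{p:descent}, this gives
\[
\|g_N\|^2\leq\Psi_N\leq\Psi_0=\Phi_{1+4\sigma_N^2}(x_0).
\]
The last assertion is Proposition~\ref{p:rot}.
\end{proof}

\begin{corollary}[minimizing the displacement]\label{c:min}
Under the assumptions of Theorem~\ref{t:main}, the following hold.
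\begin{enumerate}[\rm(i)]
\item $x_n-Tx_n\to v$, whether or not $v$ is attained.
\item If $x_0=\frac12(x+Tx)$ for some $x\in X$, then
\[
(\forall p\in X)\quad
\|x_n-Tx_n\|^2-\|p-Tp\|^2\leq\frac{\|x-p\|^2}{\sigma_n^2+\frac14}.
\]
\item If $x_0=\frac12(x+Tx)$ and $v$ is attained, then
\[
\|x_n-Tx_n-v\|^2\leq\|x_n-Tx_n\|^2-\|v\|^2
\leq\frac{\dist^2\big(x,\Fix(v+T)\big)}{\sigma_n^2+\frac14}.
\]
\end{enumerate}
\end{corollary}
\begin{proof}
(i): Theorem~\ref{t:main} gives
$\varlimsup\|x_n-Tx_n\|\leq\inf_p\|p-Tp\|=\|v\|$. Now use \eqref{e:Pazy}.
(ii): The operator $\frac12(\Id+T)$ is nonexpansive.
(iii): Combine (ii) with \eqref{e:Pazy}.
\end{proof}

\begin{remark}[connections to earlier work]\
\begin{enumerate}[(i)]
\item The analysis in \cite{BN} assumes that $\Fix T\neq\varnothing$. So do
the later refinements by Bo\c{t}, Chenchene and Fadili \cite{BCF}, which include
nonasymptotic bounds, and by Zhang, Zhou and Zhang \cite{ZZZ}.
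\item Park and Ryu \cite{PR23} also showed that normalized iterates, such as
$(x_0-T^nx_0)/n$, approximate an attained $v$ at the rate $O(1/n)$. This
estimates $v$, but it does not supply a point of nearly minimal displacement.
For Markov decision processes, Zurek and Chen \cite{ZC} first estimate the
drift and then apply Halpern's iteration to the shifted operator. The iteration
\eqref{e:BN} needs no estimation phase and no prescribed horizon: the number
$N$ enters only the proof.
\item The order $1/n^2$ is optimal. Even if $v=0$ is attained, no deterministic
method using $n$ evaluations can guarantee, independently of the dimension, a
squared residual below $4\dist^2(x_0,\Fix T)/(n+1)^2$; see \cite{PR22}. For
$\alpha=3$, our constant $16/(n^2+3n+4)$ is within a factor of $4$ of this.
\item The variance of the linear weights also governs the
Krasnoselskii--Mann iteration, where it equals $\sum_k\lambda_k(1-\lambda_k)$;
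see Cominetti, Soto and Vaisman \cite{CSV}. Rotations are the worst case for the
proximal point algorithm, as shown by Gu and Yang \cite{GY}. We found
\eqref{e:zeta} by requiring all inequalities to be asymptotically tight on slow
rotations. This way of guessing multipliers is familiar from performance
estimation \cite{DT}.
\end{enumerate}
\end{remark}

\section{The Case when $\alpha>2$ and $v$ is Attained}\label{s:little}

We now extend the rates in Fact~\ref{f:BN} to inconsistent problems. Here $x_1$
is arbitrary, so the choice $x_1=x_0$ of \cite{BG} is included.

\begin{theorem}[fast convergence to the minimal displacement vector]
\label{t:little}
Let $\alpha>2$, let $x_0,x_1\in X$, and generate $(x_n)_{n\in\NN}$ by
\eqref{e:BN}. Suppose that $v$ is attained. Then
$\sum_nn\big(\|x_n-Tx_n\|^2-\|v\|^2\big)<+\infty$, and
\begin{gather*}
\|x_n-Tx_n\|^2-\|v\|^2=o(1/n^2),\\
\|x_n-Tx_n-v\|=o(1/n),\qquad
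\|x_{n+1}-x_n+\tfrac12v\|=o(1/n).
\end{gather*}
Moreover, $\|x_n+\frac{n+1}2v-p\|$ converges for every $p\in\Fix(v+T)$.
\end{theorem}
\begin{proof}
Let $p\in\Fix(v+T)$ and $q:=v/2$, so that $(p-q,q)\in\gra A$. Set
$\kappa:=1/(\alpha-1)<1$ and, for $k\geq1$,
\[
\rho_k:=g_k-q,\qquad s_k:=\rho_k+h_k,\qquad
\varphi_k:=\ip{q}{\rho_k},\qquad w_k:=x_k+(k+1)q-p+\kappa ks_k.
\]
(For $v=0$, the vector $w_k+p$ is a multiple of the auxiliary variable in
\cite[Section~2]{BN}.) By \eqref{e:Pazy}, $\varphi_k\geq0$. By \eqref{e:dyn},
\begin{equation}\label{e:s}
(k+\alpha)s_{k+1}=ks_k+\alpha\rho_k,\qquad
x_{k+1}-x_k+q=s_{k+1}-2\rho_k.
\end{equation}
Since $1+\kappa(k+1)=\kappa(k+\alpha)$ and $\kappa\alpha=1+\kappa$, it follows
that $w_{k+1}=w_k-(1-\kappa)\rho_k$. Monotonicity gives
\[
0\leq\ip{\rho_k}{y_k-(p-q)}
=\ip{\rho_k}{w_k}-\kappa k\ip{\rho_k}{s_k}-(k+1)\varphi_k-\|\rho_k\|^2.
\]
Hence, using \eqref{e:s} once more,
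\begin{align*}
\frac{\|w_k\|^2-\|w_{k+1}\|^2}{1-\kappa}
&\geq2(k+1)\varphi_k+\kappa\big(2k\ip{\rho_k}{s_k}+\alpha\|\rho_k\|^2\big)\\
&=2(k+1)\varphi_k
+\frac\kappa\alpha\big((k+\alpha)^2\|s_{k+1}\|^2-k^2\|s_k\|^2\big).
\end{align*}
So $V_k:=\|w_k\|^2/(1-\kappa)+(\kappa/\alpha)k^2\|s_k\|^2$ satisfies
\[
V_k-V_{k+1}\geq2(k+1)\varphi_k+\tfrac2\alpha(k+1)\|s_{k+1}\|^2.
\]
Thus $(V_k)$ converges, and $\sum_kk\varphi_k$ and $\sum_kk\|s_k\|^2$ are
finite.

Next, let $\chi_k:=\max\{0,\ip{q}{s_k}-\ip{g_k}{h_k}\}$. By \eqref{e:energy}
and \eqref{e:s}, $(k+\alpha)\chi_{k+1}\leq k\chi_k+\alpha\varphi_k$.
Multiplying by $k+1$, we get
\[
(\alpha-2)(k+1)\chi_{k+1}\leq
k(k+1)\chi_k-(k+1)(k+2)\chi_{k+1}+\alpha(k+1)\varphi_k.
\]
Because $\alpha>2$, we deduce that $\sum_kk\chi_k<+\infty$. Finally, consider
\[
e_k:=E_k-\|q\|^2=\|\rho_k\|^2+2\varphi_k+\|h_k\|^2\geq0.
\]
Since $E_k=\|q+s_k\|^2-2\ip{g_k}{h_k}$, we have $e_k\leq\|s_k\|^2+2\chi_k$, and
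so $\sum_kke_k<+\infty$. By \eqref{e:energy}, $(e_k)$ is nonincreasing.
Therefore $k^2e_k\to0$.

In particular, $\|\rho_k\|$, $\|h_k\|$ and $\|s_k\|$ are $o(1/k)$. Together
with \eqref{e:s}, this proves the summability and the three rates. Since
$ks_k\to0$ and $(V_k)$ converges, $\|w_k-\kappa ks_k\|$ converges as well,
which is the last assertion.
\end{proof}

For two convex sets that need not meet, we obtain an accelerated counterpart of
the theorem of Bauschke and Moursi \cite{BM} on the shadows of the
Douglas--Rachford algorithm. The weak convergence argument is modelled on
theirs.

\begin{corollary}[best approximation pairs]
Let $U$ and $V$ be nonempty closed convex subsets of $X$ whose distance is
attained. Let $q$ be the element of least norm in $U-V$, and let
$T:=(2P_V-\Id)(2P_U-\Id)$. Generate $(x_n)_{n\in\NN}$ by \eqref{e:BN} with
$\alpha>2$, and set $u_n:=P_Ux_n$ and $v_n:=P_V(2u_n-x_n)$. Then
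\[
\|u_n-v_n\|^2-\dist^2(U,V)=o(1/n^2),\qquad\|u_n-v_n-q\|=o(1/n),
\]
and $(u_n,v_n)$ converges weakly to a pair in $U\times V$ that realizes
$\dist(U,V)$.
\end{corollary}
\begin{proof}
Let $e\in K:=U\cap(V+q)$. Then $P_Ve=e-q$, and $P_U(e-tq)=e$ for all $t\geq0$.
Hence $e-Te=2q$. Since $\ran(\Id-T)\subseteq2(U-V)$, we see that $v=2q$ is
attained. As $g_n=u_n-v_n$, the rates follow from Theorem~\ref{t:little}.

That theorem also shows that $(x_n+nq)$ is bounded. So is $(u_n)$, because
$\|u_n-e\|\leq\|x_n+nq-e\|$. All weak cluster points of $(u_n)$ lie in $K$,
because $u_n-v_n\to q$. Now
\[
\ip{g_n-q}{y_n-(e-q)}
=\ip{u_n-e}{x_n-u_n}+\ip{v_n-(e-q)}{2u_n-x_n-v_n-q}.
\]
Both terms on the right are nonnegative, since $P_U$ and $P_V$ are firmly
nonexpansive. The left side tends to $0$, since $\|g_n-q\|=o(1/n)$ and
$\|y_n\|=O(n)$. Hence $\ip{u_n-e}{x_n-u_n}\to0$.

Let $e'$ be another point of $K$. Then $\ip{e-e'}{x_n-u_n}\to0$ and
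$\ip{e-e'}{q}=0$. By the last assertion of Theorem~\ref{t:little},
$\ip{e-e'}{x_n}$ converges. Thus $\ip{e-e'}{u_n}$ converges. Applying this to
two weak cluster points of $(u_n)$ shows that they coincide. So $(u_n,v_n)$
converges weakly to $(e,e-q)$ for some $e\in K$.
\end{proof}

\section{The Case when $\alpha=2$}\label{s:halpern}

If $\alpha=2$, then \eqref{e:BN} says that $(n+1)x_n-nTx_{n-1}$ does not depend
on $n$. With the midpoint start, we recover Halpern's iteration (see also
\cite{BCF}):
\begin{equation}\label{e:Halpern}
x_n=\frac1{n+1}x_0+\frac n{n+1}Tx_{n-1}.
\end{equation}
When fixed points exist, its bound $\|x_n-Tx_n\|\leq2\dist(x_0,\Fix T)/(n+1)$
is minimax optimal \cite{Kim,Lieder,PR22}. Without fixed points, the logarithm
in the estimate of \cite{PR23} is really present.

\begin{theorem}[Halpern's iteration loses a logarithm]\label{t:halpern}
There is a nonexpansive operator $T\colon\RR^3\to\RR^3$ whose minimal
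displacement vector $v$ is attained, such that \eqref{e:Halpern} with $x_0=0$
satisfies
\[
(\forall n\in\NN)\quad\|x_n-Tx_n-v\|\geq\frac{4\sqrt{\ln(n+1)}}{n+1}.
\]
\end{theorem}
\begin{proof}
For $j\geq0$, let $H_j:=\sum_{i=1}^j1/i$ and
$W_j:=\big(\frac92j(j+1)+H_j,\ j,\ (-1)^j\sqrt{H_j}\big)$. For $j\geq1$, put
$t_j:=\sqrt{H_j}+\sqrt{H_{j-1}}$ and
\begin{align*}
u_j&:=-\frac{W_j+W_{j-1}}{j}
=\Big(-9j-\frac{H_j+H_{j-1}}{j},\ -2+\frac1j,\ -\frac{(-1)^j}{j^2t_j}\Big),\\
u_j^*&:=\frac{W_j-W_{j-1}}{j}
=\Big(9+\frac1{j^2},\ \frac1j,\ \frac{(-1)^jt_j}{j}\Big).
\end{align*}
Let $q:=(9,0,0)$, and let $r_\tau:=(-\tau,-13,0)$ for $\tau\geq0$. We claim
that the pairs $(u_j,u_j^*)$ and $(r_\tau,q)$ form a monotone set. We will use
that $0\leq(H_j+H_{j-1})/j\leq2$.

Let $1\leq i<j$, and consider $\ip{u_i-u_j}{u_i^*-u_j^*}$. The first coordinate
contributes at least $7\big(i^{-2}-(i+1)^{-2}\big)\geq21/(4i^3)$. The second
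contributes a square. Since $1\leq t_j/t_i\leq2\sqrt{H_j/H_i}\leq2j/i$, the
third contributes at least
\[
-\frac1{i^3}-\frac1{j^3}-\frac{t_j}{i^2jt_i}-\frac{t_i}{ij^2t_j}
\geq-\frac5{i^3}.
\]
The total is positive. Moreover,
\[
\ip{u_j-r_\tau}{u_j^*-q}\geq
\frac{\tau-9j-2}{j^2}+\frac{11}{j}+\frac1{j^2}-\frac1{j^3}\geq0.
\]
This proves the claim.

By Fact~\ref{f:Minty}, these pairs lie in the graph of a maximally monotone
operator $A$. Let $T$ correspond to $A$. If $(u,u^*)\in\gra A$, then letting
$\tau\to\infty$ in $\ip{u-r_\tau}{u^*-q}\geq0$ shows that the first coordinate
of $u^*$ is at least $9$. Hence $v=2q$, and $v$ is attained.

By \eqref{e:A}, $T(-2W_{j-1}/j)=-2W_j/j$. Induction in \eqref{e:Halpern} now
gives $x_n=-2W_n/(n+1)$, and so $x_n-Tx_n=2u_{n+1}^*$. The third coordinate of
$x_n-Tx_n-v$ has modulus $2t_{n+1}/(n+1)\geq4\sqrt{H_n}/(n+1)$, and
$H_n\geq\ln(n+1)$.
\end{proof}

\section{Between $\alpha=2$ and $\alpha=3$}\label{s:beyond}

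We close with the limits of our results.

\begin{remark}[the threshold for the sharp bound]
Theorem~\ref{t:little} covers every $\alpha>2$, but Theorem~\ref{t:main}
cannot. Indeed, take the operator of Theorem~\ref{t:halpern} and a point
$p\in\Fix(v+T)$. For $\alpha=2$, \eqref{e:Pazy} shows that \eqref{e:main} fails
for large $n$. For a fixed such $n$, both sides of \eqref{e:main} are continuous
in $\alpha$. So the inequality also fails for all $\alpha>2$ close enough to
$2$. We do not know the smallest $\alpha$ for which \eqref{e:main} always
holds, and we do not claim that it is $3$.
\end{remark}

\begin{remark}[future work]
The constant in Theorem~\ref{t:main} is exact when $p$ ranges over all of $X$.
It may be possible to lower it when $p$ is restricted to $\Fix(v+T)$. Another
open question is the smallest constant that any method using $n$ evaluations can
achieve in an inequality of the form \eqref{e:main}. For deterministic methods,
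it lies between $4/(n+1)^2$ and $16/(n^2+3n+4)$. Finally, we have treated only
the unit step size in the algorithm of \cite{BN}. For smaller step sizes, it is
natural to ask whether the variance of the linear weights still gives the exact
constant.
\end{remark}

\end{document}
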